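\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\dx}{\,\mathrm{d}x}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\argmin}{\operatorname*{arg\,min}}
\newcommand{\dtol}{\delta_{\mathrm{tol}}}

\title{A short convergence proof for a maximum-principle based descent method
for optimal control of the Poisson equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study a descent method of D.~Wachsmuth for tracking-type control of the Poisson equation.
For lower semicontinuous control costs with compact domain, he showed that the method either terminates
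or generates a minimizing sequence along which the residual in the Pontryagin maximum principle tends to zero.
We give a simpler proof, in which compactness of the solution operator replaces elliptic $L^p$-estimates.
The proof is the same in all space dimensions.
It also applies to unbounded integer controls with quadratic cost, which the original theorem does not cover.
\end{abstract}

\section{Introduction}

This note is concerned with the problem of minimizing
\begin{equation}\label{eq_P}
 J(u) := \frac12\|Su-y_d\|^2 + \int_\Omega g(u(x)) \dx
\end{equation}
over $U:=\{u\in L^2(\Omega): \int_\Omega g(u)\dx<\infty\}$, where $y=Su\in H^1_0(\Omega)$ is the weak solution of
\[
 -\Delta y = u \ \text{ in } \Omega, \qquad y = 0 \ \text{ on } \partial\Omega.
\]
The domain $\Omega\subseteq\R^d$ is bounded, $y_d\in L^2(\Omega)$ is given, and $\|\cdot\|$ and $(\cdot,\cdot)$ are the norm and inner product of $L^2(\Omega)$.
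The function $g:\R\to\R\cup\{+\infty\}$ is proper and lower semicontinuous, and $g(v)/|v|\to+\infty$ as $|v|\to\infty$.
In particular, $g$ and $J$ are bounded from below.
Since $g$ may be nonconvex, the infimum of $J$ need not be attained.

Wachsmuth \cite{W} proposed a method that replaces the current control by a pointwise minimizer of the Hamiltonian on a subset of $\Omega$.
The size of this subset is found by an Armijo search.
His main result \cite[Theorem 4.4]{W} assumes that $\dom g:=\{v: g(v)<\infty\}$ is compact.
It states that, unless the method terminates, the residual in the maximum principle tends to zero and the iterates form a minimizing sequence.

Our aim is a simpler proof of this result, which is Theorem \ref{thm_main} below.
The proof in \cite{W} rests on a remainder estimate of order $|B|^{1+\gamma}$, $\gamma>0$, for perturbations on a set $B$ of Lebesgue measure $|B|$.
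We show that no such estimate is needed.
The only fact that we use about the state equation is the following:
\begin{equation}\label{eq_S}
 S:L^2(\Omega)\to L^2(\Omega) \text{ is linear, self-adjoint, and compact.}
\end{equation}
Indeed, $(u,Sv)=\int_\Omega\nabla Su\cdot\nabla Sv\dx$ is symmetric, and $S$ is continuous into $H^1_0(\Omega)$.
By Rellich's theorem, $H^1_0(\Omega)$ is compactly embedded in $L^2(\Omega)$ for every bounded open set $\Omega$ \cite[Theorem 6.3]{AF}.

Earlier work is discussed in Section \ref{sec_algorithm}.
In Section \ref{sec_integer}, we apply the same proof to quadratic costs on $\Z$, where $\dom g$ is unbounded.

\section{Sensitivity analysis}

The adjoint state of $u\in U$ is $p:=S(Su-y_d)$, and the Hamiltonian is
\[
 H(v,s):=vs+g(v), \qquad v,s\in\R.
\]
We start from the same expansion as \cite[Lemma 2.1]{W}.

\begin{lemma}\label{lem_expansion}
Let $u,v\in U$, and let $p$ be the adjoint state of $u$. Then
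\[
 J(v)-J(u)=\int_\Omega H(v,p)-H(u,p)\dx+\frac12\|S(v-u)\|^2 .
\]
\end{lemma}
\begin{proof}
Expand $\frac12\|(Su-y_d)+S(v-u)\|^2$ and use $(Su-y_d,S(v-u))=(p,v-u)$.
\end{proof}

The quadratic term is controlled by a standard property of compact operators.

\begin{lemma}\label{lem_small}
For every $\eta>0$ there is $\delta>0$ such that $\|Sw\|^2\le\eta\|w\|^2$ for all $w\in L^2(\Omega)$ that vanish outside a set of measure at most $\delta$.
\end{lemma}
\begin{proof}
Otherwise, there are $w_n$ with $\|w_n\|=1$ and $\|Sw_n\|^2>\eta$ that vanish outside sets $B_n$ with $|B_n|\to0$.
For every $f\in L^2(\Omega)$ we have $|(w_n,f)|\le\|\chi_{B_n}f\|\to0$.
Thus $w_n\rightharpoonup0$, and compactness gives $\|Sw_n\|\to0$, a contradiction.
\end{proof}

\section{Residual in the maximum principle}
\label{sec_pmp}

In this section and the next, $\dom g$ is assumed to be compact.
Given $u\in U$ with adjoint state $p$, let $\tilde u$ be any measurable function with
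\begin{equation}\label{eq_tilde}
 \tilde u(x)\in\argmin_{v\in\R}H(v,p(x)) \quad\text{for almost all } x\in\Omega.
\end{equation}
Then $\tilde u$ is bounded and $g(\tilde u)\le g(u)+(u-\tilde u)p$, so $\tilde u\in U$.

To see that such a function exists, let $m(s)$ be the smallest minimizer of $H(\cdot,s)$.
Adding the inequalities $H(m(s),s)\le H(m(s'),s)$ and $H(m(s'),s')\le H(m(s),s')$ gives $(m(s)-m(s'))(s-s')\le0$.
Hence $m$ is monotone, and $\tilde u=m\circ p$ is measurable.

We define the pointwise defect and the residual by
\begin{equation}\label{eq_residual}
 \varphi:=H(u,p)-H(\tilde u,p)\ge0, \qquad r(u):=\int_\Omega\varphi\dx<\infty.
\end{equation}
Neither depends on the choice of $\tilde u$.
The residual vanishes if and only if $u$ satisfies the Pontryagin maximum principle
\[
 H(u(x),p(x))=\min_{v\in\R}H(v,p(x)) \quad\text{for almost all } x\in\Omega.
\]
It also bounds the error in the objective.
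This is the usual gap estimate for conditional gradient methods \cite{KW}; compare \cite[Corollary 3.2]{W} and \cite[Corollary 4.5]{Wtop}.

\begin{corollary}\label{cor_gap}
Every $u\in U$ satisfies $J(u)-\inf_U J\le r(u)$.
\end{corollary}
\begin{proof}
For $v\in U$ we have $H(v,p)\ge H(\tilde u,p)$, so Lemma \ref{lem_expansion} gives $J(v)-J(u)\ge-r(u)$.
\end{proof}

\section{Convergence of the algorithm}
\label{sec_algorithm}

For measurable $B\subseteq\Omega$, put $u_B:=u+\chi_B(\tilde u-u)\in U$. Lemma \ref{lem_expansion} yields
\begin{equation}\label{eq_step}
 J(u_B)-J(u)=-\int_B\varphi\dx+\frac12\|S(u_B-u)\|^2 .
\end{equation}
For a step size $t\in(0,1]$, the method of \cite{W} picks any measurable set $B$ with
\begin{equation}\label{eq_B}
 |B|\le t\,|\Omega|, \qquad \int_B\varphi\dx\ge t\,r(u).
\end{equation}
With a fixed $\sigma\in(0,1)$, the step is accepted if
\begin{equation}\label{eq_armijo}
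 J(u_B)-J(u)\le-\sigma\int_B\varphi\dx .
\end{equation}
The complete method is Algorithm \ref{alg}. The quantity $\rho_k$ of \cite{W} is $-r(u_k)$ in our notation.

\begin{algorithm}[htbp]
\caption{The descent method of \cite{W}}
\label{alg}
Given $\beta,\sigma\in(0,1)$, $\dtol\ge0$, and $u_0\in U$, repeat for $k=0,1,2,\dots$
\begin{enumerate}
 \item For $u=u_k$, determine $\tilde u$, $\varphi$, and $r(u)$ from \eqref{eq_tilde} and \eqref{eq_residual}.
 \item If $r(u_k)\le\dtol$, return $u_k$.
 \item For $t=1,\beta,\beta^2,\dots$, pick a set $B$ with \eqref{eq_B}, until \eqref{eq_armijo} holds.
 \item With the accepted $t$ and $B$, set $t_k:=t$ and $u_{k+1}:=u_B$.
\end{enumerate}
\end{algorithm}

Before analyzing it, we describe the earlier work.
The proof in \cite{W} is modeled on \cite[Theorem 6.7]{Wtop}.
It bounds the last term of \eqref{eq_step} by $c|B|^{1+\gamma}$,
using duality and Stampacchia's $L^\infty$-estimate \cite{St} for $d\le3$, and estimates of Br\'ezis and Strauss \cite{BS} for $d>3$.
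It then shows $\sum_k t_k\,r(u_k)<\infty$, derives $r(u_k)\le c\,t_k^\gamma$ for $t_k<1$, and splits the series into full and reduced steps.
Here, the elliptic estimates are replaced by Lemma \ref{lem_small}.
Termination of the line search and convergence both follow from one statement, Lemma \ref{lem_accept}.

Deducing convergence from uniform descent at points with large residual is a classical technique, see Polak \cite{P}.
For ordinary differential equations, Armijo searches on the measure of the modified set appear in \cite{MP,WE}.
Steps on level sets are used in the trust-region method of \cite{HLS} for binary controls,
and that method is analyzed under a compactness assumption in \cite{MHKLS}.
The line search of \cite{Wtop} was recently applied to actuator design in \cite{AW}, where convergence is shown under uniform remainder assumptions.

We first check that the sets in step 3 exist.
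In \cite{W} this is deduced from Lyapunov's convexity theorem.
The level sets of the bathtub principle \cite[Theorem 1.14]{LL} give it directly.

\begin{lemma}\label{lem_sets}
For all $u\in U$ and $t\in(0,1]$ there is a measurable set $B$ satisfying \eqref{eq_B}.
\end{lemma}
\begin{proof}
Let $\lambda:=\inf\{s\ge0: |\{\varphi>s\}|\le t|\Omega|\}$, so that $|\{\varphi>\lambda\}|\le t|\Omega|\le|\{\varphi\ge\lambda\}|$.
The measure of $B:=\{\varphi>\lambda\}\cup\{\varphi=\lambda,\ x_1<a\}$ is continuous in $a\in\R$, so we can choose $a$ with $|B|=t|\Omega|$.
Integrating the pointwise inequality $(\chi_B-t)(\varphi-\lambda)\ge0$ gives $\int_B\varphi\dx\ge t\,r(u)$.
\end{proof}

Next we show that all short steps are accepted, uniformly over the controls whose residual is bounded away from zero.

\begin{lemma}\label{lem_accept}
Let $\dom g$ be compact. For every $\varepsilon>0$ there is $\tau\in(0,1]$ such that
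\eqref{eq_B} implies \eqref{eq_armijo} for all $t\in(0,\tau]$, all $u\in U$ with $r(u)\ge\varepsilon$, and all choices of $\tilde u$.
\end{lemma}
\begin{proof}
Let $r(u)\ge\varepsilon$. Then \eqref{eq_B} gives
\begin{equation}\label{eq_measure}
 |B|\le t\,|\Omega|\le\frac{|\Omega|}{\varepsilon}\int_B\varphi\dx .
\end{equation}
With $D$ the diameter of $\dom g$, we have $\|u_B-u\|^2\le D^2|B|$. Hence
\begin{equation}\label{eq_K}
 \|u_B-u\|^2\le K\int_B\varphi\dx
\end{equation}
with $K:=D^2|\Omega|/\varepsilon$.
Choose $\eta>0$ with $\eta K\le2(1-\sigma)$, take $\delta$ from Lemma \ref{lem_small}, and put $\tau:=\min\{1,\delta/|\Omega|\}$.
If $t\le\tau$, then $|B|\le\delta$, and therefore
\[
 \frac12\|S(u_B-u)\|^2\le\frac\eta2\|u_B-u\|^2\le(1-\sigma)\int_B\varphi\dx .
\]
By \eqref{eq_step}, this proves \eqref{eq_armijo}.
\end{proof}

We can now prove \cite[Theorem 4.4]{W}.

\begin{theorem}\label{thm_main}
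Let $\dom g$ be compact. For any choice of the functions $\tilde u$ and the sets $B$ in Algorithm \ref{alg},
every line search is finite, and one of the following holds.
\begin{enumerate}
 \item[(a)] The algorithm returns a control $u_k$ with $r(u_k)\le\dtol$.
 If $\dtol=0$, this control satisfies the maximum principle and minimizes \eqref{eq_P}.
 \item[(b)] The algorithm generates an infinite sequence with $r(u_k)\to0$ and $J(u_k)\to\inf_U J$.
\end{enumerate}
If $\dtol>0$, then (a) holds.
\end{theorem}
\begin{proof}
A line search is started only if $r(u_k)>0$, so it is finite by Lemma \ref{lem_accept}.
If the algorithm stops, then (a) follows from Section \ref{sec_pmp}.

Suppose that it does not stop. Fix $\varepsilon>0$ and take $\tau$ from Lemma \ref{lem_accept}.
Whenever $r(u_k)\ge\varepsilon$, no trial step $t\le\tau$ is rejected, so $t_k\ge\beta\tau$.
For these $k$, \eqref{eq_armijo} and \eqref{eq_B} give
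\[
 J(u_k)-J(u_{k+1})\ge\sigma\,t_k\,r(u_k)\ge\sigma\beta\tau\varepsilon .
\]
The sequence $(J(u_k))$ is decreasing and bounded from below, so there are only finitely many such $k$.
Thus $r(u_k)\to0$, and Corollary \ref{cor_gap} gives $J(u_k)\to\inf_UJ$.
Since $r(u_k)>\dtol$ for all $k$, this case requires $\dtol=0$.
\end{proof}

\begin{remark}
Lemma \ref{lem_small} is qualitative, so we do not recover the intermediate bound $r(u_k)\le c\,t_k^\gamma$ for reduced steps from \cite{W}.
That bound is not part of the theorem.
In return, only \eqref{eq_S} was used.
With $p:=S^*(Su-y_d)$, the proof applies unchanged to every compact linear operator $S$ from $L^2(\Omega)$ into a real Hilbert space containing $y_d$.

Boundedness of $S$ would not be enough.
Take $S=\mathrm{id}$ and $y_d=\frac12$, and let $g=0$ on $\{0,1\}$ and $g=+\infty$ elsewhere.
Then $J$ is constant on $U$ while $\varphi=\frac12$, so no step is ever accepted.
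\end{remark}

\section{Unbounded integer controls}
\label{sec_integer}

The model cost in the introduction of \cite{W} is
\begin{equation}\label{eq_integer}
 g(v)=\begin{cases}\frac\alpha2v^2 & \text{if } v\in\Z,\\ +\infty&\text{otherwise,}\end{cases}
 \qquad \alpha>0.
\end{equation}
Its domain is not compact, so \cite[Theorem 4.4]{W} does not apply to it.
Our proof only needs a different constant in \eqref{eq_K}.

\begin{corollary}
For $g$ as in \eqref{eq_integer}, the conclusions of Theorem \ref{thm_main} hold in every dimension $d$ and for every $u_0\in U$.
\end{corollary}
\begin{proof}
Compactness of $\dom g$ was used only to obtain $\tilde u\in U$ and \eqref{eq_K}.
Put $z:=-p/\alpha$. For $v\in\Z$ we have $H(v,p)=\frac\alpha2(v-z)^2-\frac\alpha2z^2$.
So \eqref{eq_tilde} says that $\tilde u$ is integer-valued with $|\tilde u-z|\le\frac12$.
One measurable choice is $\lceil z-\frac12\rceil$, and every measurable choice belongs to $U$ because $z\in L^2(\Omega)$.
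With $e:=u-\tilde u$, we find
\[
 \varphi=\frac\alpha2\bigl(e^2+2e(\tilde u-z)\bigr)\ge\frac\alpha2\bigl(e^2-|e|\bigr)\ge\frac\alpha4\bigl(e^2-1\bigr).
\]
Hence $\|u_B-u\|^2\le|B|+\frac4\alpha\int_B\varphi\dx$.
By \eqref{eq_measure}, this gives \eqref{eq_K} with $K:=|\Omega|/\varepsilon+4/\alpha$.
\end{proof}

\end{document}
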